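# Sharp Limits of Generalized Contrastive Learning for Marginally Dependent Components

Claude

*Autonomous unpublished manuscript*

## Abstract

Nonlinear ICA becomes identifiable when the components are independent given an observed auxiliary variable. Generalized contrastive learning (GCL) estimates this model by logistic regression, and its consistency theorem allows the components to be marginally dependent. We show that consistency fails in every smooth model with marginal dependence, and we determine by how much. The loss then has no continuous minimizer, and the true demixing is suboptimal. If the total correlation of the features is at most $B$, every minimizing sequence has an error floor. For analytic densities the floor is $e^{-(2+o(1))B/\rho}$, where $\rho$ is the number of components minus the number of independent groups. For conditionally Gaussian components forming one group, all components collapse into a single feature, however weak their dependence. Making both the excess loss and the recovery error at most $\varepsilon^2$ requires total correlation $(\kappa+o(1))\log(1/\varepsilon)$, with an explicit and optimal constant $\kappa$. We also prove that the invertibility constraint in GCL is unnecessary for exact minimizers, as was conjectured.

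## 1 INTRODUCTION

Nonlinear ICA aims to recover latent components $s=(s_1,\dots,s_n)$ from observations

$$x=f(s),\tag{1}$$

where $f$ is smooth and invertible but otherwise unknown. Independence of the components is not enough for this (Hyvärinen and Pajunen, 1999). Hyvärinen, Sasaki and Turner (2019), hereafter HST, obtained identifiability by assuming independence conditionally on an auxiliary variable $u$. They also proposed an estimator, GCL, which distinguishes real pairs $(x,u)$ from shuffled ones using the regression function

$$r(x,u)=\sum_{j=1}^n\psi_j(h_j(x),u).\tag{2}$$

We call $h$ the encoder, the $h_j$ the features, and the $\psi_j$ the heads. Theorem 1 of HST states that, given infinite data, universal approximators and a smooth invertible encoder, the features recover the components.

HST stress that the components need not be marginally independent. This matters, since a class label or time index that modulates several components usually makes them dependent. However, the optimal regression function is

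$$r^*=\sum_i\log p(s_i\mid u)-\log p(s),\tag{3}$$

and for dependent components its last term is not a sum over components. The proof in HST starts by equating (2) and (3).

One might expect the mismatch to be harmless. The term $\log p(s)$ does not involve $u$, and we will see that functions of the form (2) approximate the optimal loss arbitrarily well. One might at least expect weak dependence to cause only a small bias.

Here, we prove that both expectations are wrong. To fit $\log p(s)$, the encoder must either store dependent components together in one feature, or let the dependence between its features diverge. We obtain sharp exponents for both alternatives. The lower bounds hold for arbitrary measurable encoders and heads, so they apply to every architecture. The identifiability of the model itself is not affected.

## 2 BACKGROUND

GCL unifies time-contrastive and permutation-contrastive learning (Hyvärinen and Morioka, 2016, 2017). Gresele et al. (2019) extended the approach to multiple views. Khemakhem et al. (2020) developed a likelihood-based alternative.

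The closest analysis of the estimator (2) is that of Lyu and Fu (2022). They restate the theorem of HST without a marginal independence assumption and prove a finite-sample bound. The bound contains the approximation error of the regression class, which is expected to shrink as the networks grow. Our results determine what shrinking it costs. Jiang (2026) studies sample complexity for a normalized objective and assumes independent components.

Several methods add to the regression function a free term depending on $x$ alone, which can absorb $\log p(s)$. Such an offset appears in the exponential family parametrization of HST, in Morioka et al. (2021), and in Sasaki and Takenouchi (2022). This remedy is therefore not ours. We know of no earlier proof that it is necessary, and of no lower bound for (2).

HST also conjectured that their invertibility constraint can be dropped. Results without this constraint are known for other models (Hyvärinen and Morioka, 2017; Matthes et al., 2023).

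Our proofs borrow several ideas. That a scalar feature can carry many variables goes back to space-filling curves and Kolmogorov (1957). Lemma 1 is a finite-difference version of the mixed-derivative argument of HST. Sets on which a smooth function is nearly additive were studied by Carbery et al. (1999). To obtain a sharp constant, we adapt the high–low method of incidence geometry (Guth et al., 2019; Cohen et al., 2023). Related entropy inequalities are developed by Iosevich et al. (2026).

## 3 THE ESTIMATION PROBLEM

### 3.1 Definition of generative model

Let $n\ge2$, let $f$ in (1) be a $C^2$ diffeomorphism of $\mathbb R^n$, and let

$$\log p(s\mid u)=\sum_i q_i(s_i,u).$$

The *total correlation* $T(y)$ of a random vector $y$ is the Kullback–Leibler divergence of its law from the product of its marginals. We assume throughout:

- **(A1) Smoothness.** The densities $p(s_i\mid u)$, $p(s_i)$ and $p(s)$ are positive and $C^\infty$ in $s$, and $T(s)<\infty$.
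- **(A2) Variability.** Put $\mathbf w(s,u)=(q_1',\dots,q_n',q_1'',\dots,q_n'')$, where primes denote derivatives in $s_i$. For every $s$ there are $u_0,\dots,u_{2n}$ such that the $2n$ vectors $\mathbf w(s,u_l)-\mathbf w(s,u_0)$ are linearly independent. These values can be chosen outside any given null set of $u$.

Assumption (A2) is the Assumption of Variability of HST, with null sets excluded explicitly. If $u$ takes finitely many values, (A1) only asks that the $q_i$ be smooth.

### 3.2 Learning algorithm

With $u^*$ an independent copy of $u$, GCL minimizes

$$\mathcal L(r)=\mathbb E\log(1+e^{-r(x,u)})+\mathbb E\log(1+e^{r(x,u^*)})$$

over functions of the form (2). The *excess loss* of an encoder is

$$\mathcal E(h)=\inf_\psi\mathcal L(r)-\mathcal L(r^*),$$

where the heads are arbitrary measurable functions. What universal approximation and infinite data provide is a *minimizing sequence*, by which we mean encoders $h^N$ with $\mathcal E(h^N)\to0$.

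Our lower bounds allow any measurable encoder whose features have no atoms. Our constructions use smooth encoders with smooth inverses, as HST require, and bounded heads. Since the loss is Lipschitz in $r$, these heads can be replaced by members of any class that is dense in $L^1$.

### 3.3 Measures of recovery and dependence

Let $t_i$ be $s_i$ transformed by its marginal distribution function, so that $t_i$ is uniform on $(0,1)$. Define the mean correlation coefficient

$$\mathrm{MCC}(h)=\sup\frac1n\sum_i\operatorname{corr}(t_i,\hat t_i)=1-\inf\frac6n\,\mathbb E|t-\hat t|^2 .$$

The supremum is over all orderings of the features and all uniformly distributed $\hat t_i$ that are measurable functions of the $i$th feature. Thus MCC is at least the usual matched Spearman correlation, and it equals one for any correct demixing.

Write $T(h)=T(h(x))$. A bound on $T(h)$ is a mild requirement. The true demixing has $T(h)=T(s)$. When $x$ has finite differential entropy $H(x)$, a smooth invertible encoder with feature variances at most $v$ satisfies

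$$T(h)\le\tfrac n2\log(2\pi ev)-H(x)-\mathbb E\log|\det Jh(x)|.\tag{4}$$

So $T$ is bounded on any class of such encoders with bounded variances and Jacobian determinants bounded away from zero, whatever its depth or width. Also, conditioning on $u$ changes total correlation by at most $nI(s;u)$. When this is finite, the exponents below are the same for conditional total correlation.

## 4 THEORETICAL ANALYSIS

### 4.1 Definition of the dependence graph

**Definition 1.** The graph $G(s)$ on $\{1,\dots,n\}$ joins $i\ne i'$ when $\partial_i\partial_{i'}\log p(s)\neq0$. If $g(s)$ is its number of connected components, set

$$\rho=n-\mathbb E\,g(s),\qquad \kappa=\mathbb P\big(G(s)\text{ has an edge}\big).$$

Each number vanishes exactly when the components are marginally independent. If $\log p$ is real analytic, $G(s)$ is constant almost everywhere, and its connected components form the finest partition into independent groups. For dependent components we then have $\kappa=1$, and $\rho$ is $n$ minus the number of groups.

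### 4.2 Theory for exact minimizers

Our first theorem, proven in Supplementary Material B, describes the exact optima.

**Theorem 1.** *Minimize $\mathcal L$ over all continuous encoders and all heads that are continuous in their first argument. Then:*

1. *The infimum is $\mathcal L(r^*)$.*
2. *It is attained if and only if the components are marginally independent.*
3. *At every minimizer, the features are strictly monotone functions of the individual components, up to permutation.*

Part 3 confirms the invertibility conjecture for exact minimizers, and it needs no differentiability. Part 2 shows that a statement about exact minimizers is vacuous for dependent components. Their case must be decided by minimizing sequences.

### 4.3 Theory for minimizing sequences

The main result, proven in Supplementary Material C, is the following error floor.

**Theorem 2.** *Assume the components are not marginally independent. Then:*

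1. *For every $B\ge0$ there is a minimizing sequence of smooth invertible encoders with $T(h^N)\le B$.*
2. *For every $0<\rho'<\rho$ there is $c>0$ such that, for every $B\ge 0$, every minimizing sequence with $T(h^N)\le B$ satisfies*
$$\liminf_N\big(1-\mathrm{MCC}(h^N)\big)\ge c\,e^{-2B/\rho'}.$$
3. *If $\log p(s)$ is real analytic, the sequence in part 1 can be chosen with*
$$\limsup_N\big(1-\mathrm{MCC}(h^N)\big)\le24\,e^{-2B/\rho}.$$

For $B\ge T(s)$, the class $\{T(h)\le B\}$ contains the true demixing and has no approximation error. Nevertheless, no sequence in it that minimizes the loss recovers the components. Applying part 2 to a constant sequence also gives $\mathcal E(f^{-1})>0$.

The mechanism has two steps. Variability prevents a component from being shared between features. An edge of $G(s)$ then forces its two components to be held by the same feature. On average, at least $\rho$ features are left with no component of their own. In the Gaussian case this has an explicit form, proven in Supplementary Material D.

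**Theorem 3.** *Assume*

1. *Each $s_i$ is Gaussian given $u$.*
2. *The graph $G(s)$ is connected for almost every $s$.*
3. *The sequence $h^N$ is minimizing, with $T(h^N)\le B$.*

*Then, at almost every data point, a single feature asymptotically holds the whole vector $s$. Precisely, there are functions $\sigma_j^N:\mathbb R\to\mathbb R^n$ with*

$$\min_j\big|s-\sigma^N_j(h^N_j(x))\big|\to0\quad\text{in probability.}$$

*Moreover,*

$$\limsup_N\mathrm{MCC}(h^N)\le\frac{1+3B}{n}+\sqrt{\frac{2B}{n}} .$$

The bound does not involve the strength of the dependence, and it tends to zero when $B=o(n)$.

### 4.4 Theory for finite accuracy

Finally, we let the total correlation grow and ask how large it must be at a given loss. The proof is in Supplementary Material E.

**Theorem 4.** *Let $B(\varepsilon)$ be the infimum of $T(h)$ over encoders with $\mathcal E(h)\le\varepsilon^2$ and $1-\mathrm{MCC}(h)\le\varepsilon^2$. Then*

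$$\lim_{\varepsilon\to0}\frac{B(\varepsilon)}{\log(1/\varepsilon)}=\kappa .$$

*The limit is the same for measurable encoders and for smooth invertible encoders.*

So some minimizing sequences do approach the components, and the bound on $T$ in Theorem 2 cannot be removed. But when $\kappa>0$, their features become infinitely dependent. If their variances are bounded, (4) shows that the geometric mean of $|\det Jh|$ is at most $\varepsilon^{\kappa-o(1)}$.

## 5 EXAMPLES AND VARIANTS

### 5.1 Weakly coupled auxiliary variables

HST mention the case in which each component has its own auxiliary variable. Let $u\in\{0,1,2\}^n$, and let $s_i$ have law $N(0,1)$, $N(1,1)$ or $N(0,2)$ according to $u_i$. With probability $1-\theta$, the $u_i$ are independent and uniform. With probability $\theta<1$, they all equal one uniform variable. Changing one $u_i$ at a time verifies (A2), with vectors that do not depend on $\theta$.

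At $\theta=0$, the true demixing is an exact minimizer. For $\theta>0$, all cross-covariances equal $2\theta/9$. Since $\log p$ is analytic, the graph is then connected. Data processing and convexity give $T(s)\le T(u)\le\theta n\log3$. By Theorem 3, every minimizing sequence whose features are no more dependent than the true components has

$$\limsup_N\mathrm{MCC}(h^N)\le\frac1n+5\sqrt\theta .$$

An arbitrarily small coupling thus lowers the best attainable MCC from $1$ to about $1/n$.

### 5.2 Restricting the encoder

Collapse requires expressive encoders. A small class containing the true demixing can fail too, as proven in Supplementary Material F.

**Proposition 1.** *Let $O$ be any orthogonal matrix, and let $\Sigma=O^{\top}DO$, where $D$ is diagonal with distinct positive entries. Let $u=(\mu,\xi)$, with independent $\mu\sim N(0,\Sigma)$ and uniform $\xi\in\{\pm1\}^n$. Let $x=s$ and*

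$$s\mid u\sim N(\mu,\,I+\theta\operatorname{diag}\xi),\qquad 0<\theta<1.$$

*Then (A1) and (A2) hold. If orthogonal linear encoders $O_\theta$ minimize $\mathcal E$ in that class up to $o(1)$, then $O_\theta\to O$ as $\theta\to0$, up to the order and signs of the rows.*

GCL can therefore be made to approach any prescribed rotation of the components. Unlike the previous example, this one uses weak modulation of the variances.

### 5.3 Adding an offset

If a free term $a(x)$ is added to (2), the true demixing attains $\mathcal L(r^*)$, and the obstruction disappears. It returns if conditional independence fails in even one class.

Suppose that $u$ takes finitely many values, and that one class $u_\dagger$ has a smooth positive density that does not factorize. Suppose the other classes follow the model and satisfy (A2). Then Theorem 2(2) holds for the regression function with offset, with $G$ computed from $\log p(s\mid u_\dagger)$. So does Theorem 3, if the other classes are Gaussian. The one change needed in the proofs is given at the end of Supplementary Material D.

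## 6 CONCLUSION

For exact minimizers of GCL, invertibility and differentiability of the encoder are unnecessary. Marginal independence, on the other hand, is indispensable. Without it, the constants $\rho$ and $\kappa$ govern how loss, recovery error and dependence between features trade off. Implementations should therefore include an offset unless the components are known to be independent.

These results concern the population objective. They do not describe what an optimizer finds when it stops far from the infimum, and they do not contradict the simulations of HST.

---

# Supplementary Material

We regard encoders and regression functions as functions of $s$. We write $\mathbb T=\mathbb R/\mathbb Z$, and $\|\cdot\|$ for the distance to the nearest integer.

## A Preliminary results

### A.1 The loss

With respect to $ds\,d\mathbb P(u)$, the integrand of $\mathcal L$ is

$$p(s\mid u)\log(1+e^{-r})+p(s)\log(1+e^{r}).$$

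It is minimized at $r^*$. Its second derivative is $(p(s\mid u)+p(s))\,e^r/(1+e^r)^2$, which changes by at most a factor $e$ over a unit interval. Its excess $X(s,u)$ over the minimum therefore satisfies

$$\tfrac1{11}\min\{p(s\mid u),p(s)\}\,\min\{1,(r-r^*)^2\}\ \le\ X\ \le\ \tfrac18\big(p(s\mid u)+p(s)\big)(r-r^*)^2.\tag{5}$$

### A.2 A finite-difference form of variability

Fix a set of values of $u$ that has probability one. Spanning is an open condition in $s$. So by (A2) we can choose in this set a value $u_0$ and a countable subset $U$ such that the vectors $\mathbf w(s,u)-\mathbf w(s,u_0)$, $u\in U$, span $\mathbb R^{2n}$ at every $s$. Define

$$\gamma_i(s_i)=\big(q_i(s_i,u)-q_i(s_i,u_0)\big)_{u\in U},\qquad F_I(s_I)=\sum_{i\in I}\gamma_i(s_i)\bmod1\ \in\mathbb T^U .$$

Write $F=F_{\{1,\dots,n\}}$. Then $F(s)=(r^*(s,u)-r^*(s,u_0))_{u\in U}\bmod1$.

**Lemma 1.** *Every point lies in an open cube $Q$ with the following property. If $a,b,c,d\in Q$ and $F(a)+F(d)=F(b)+F(c)$, then $d=b+c-a$ and $(b_i-a_i)(c_i-a_i)=0$ for all $i$.*

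*Proof.* Keep $2n$ coordinates of $U$ in which the vectors $\gamma_i',\gamma_i''$ are linearly independent at the given point. For small $Q$, equality modulo one in these coordinates implies equality in $\mathbb R^{2n}$. Put $e=b+c-a$. Then

$$\gamma_i(a_i)+\gamma_i(d_i)-\gamma_i(b_i)-\gamma_i(c_i)=(b_i-a_i)(c_i-a_i)\,\bar\gamma_i''+(d_i-e_i)\,\bar\gamma_i'.$$

Here $\bar\gamma_i''$ is the average of $\gamma_i''(a_i+\alpha(b_i-a_i)+\beta(c_i-a_i))$ over $\alpha,\beta\in[0,1]$, and $\bar\gamma_i'$ is the average of $\gamma_i'$ between $e_i$ and $d_i$. For small $Q$, these $2n$ averages are linearly independent. Summing over $i$ shows that all their coefficients vanish. ∎

Call such a cube *good*. Subcubes of good cubes are good, so countably many disjoint good cubes cover almost all of $\mathbb R^n$. A good cube $Q$, with projections $Q_I$, has three further properties.

**(P1)** Each $F_I$ is injective on $Q_I$. To see this, take $c=d=a$ in Lemma 1, with the coordinates outside $I$ held fixed.

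**(P2)** For fixed $k\in\mathbb T^U$, the set of $a\in Q_I$ with $F_I(a)-F_I(b)=k$ for some $b\in Q_I\setminus\{a\}$ is null. Indeed, fix one such pair and an index with $a_i\neq b_i$. By Lemma 1, any other such pair $(c,d)$ has $c_i=a_i$.

**(P3)** Let $Z_j^0,Z_j^1\in\mathbb T^U$, and suppose that $\sum_jZ_j^{\omega_j}=F(s^\omega)$ with $s^\omega\in Q$ for every $\omega\in\{0,1\}^n$. Then the vectors $\Delta_j=s^{e_j}-s^0$ have disjoint supports, and $s^\omega=s^0+\sum_j\omega_j\Delta_j$. This follows by applying Lemma 1 to the vertices $0,\omega,e_j,\omega+e_j$ with $\omega_j=0$.

### A.3 Realizing finite codes by invertible encoders

We use two published facts, for $n\ge2$.

- Every smooth positive probability density on $(0,1)^n$ is carried to the uniform density by a smooth diffeomorphism of $(0,1)^n$ (Greene and Shiohama, 1979).
- Every measurable map of the cube that preserves Lebesgue measure is a limit in measure of smooth volume-preserving diffeomorphisms of the cube (Brenier and Gangbo, 2003).

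**Lemma 2.** *Let $c_1,\dots,c_n$ be finite-valued measurable functions of $s$ such that $c_j$ determines $\lfloor Mt_j\rfloor$, for an integer $M\ge1$. For every $\beta>0$ there is a smooth invertible encoder with*

$$T(h)\le T(c),\qquad 1-\mathrm{MCC}(h)\le6/M^2+6\beta,$$

*such that, outside an event of probability $\beta$, each $c_j$ is a function of $h_j$.*

Letting $\beta\to0$, such encoders approach any loss obtained with bounded heads acting on the $c_j$.

*Proof.* For each $j$, divide $(0,1)$ into intervals with lengths $\mathbb P(c_j=v)$. Place each interval inside the bin of width $1/M$ that $v$ specifies. Every value of $c$ now corresponds to a box. Let $\omega_0$ be the density that spreads the probability of each value uniformly over its box. It has uniform marginals, and $\int\omega_0\log\omega_0=T(c)$.

Convolve $\omega_0$ periodically with a concentrated, smooth, positive kernel. The resulting density $\omega$ has uniform marginals and is within total variation $\beta/2$ of $\omega_0$. By Jensen's inequality, $\int\omega\log\omega\le T(c)$.

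We can therefore couple $c$ with a variable of density $\omega$ that lies in the box of $c$ with probability at least $1-\beta/2$. The law of $s$ given $c$ has no atoms, so this variable can be realized as a measurable function $y(t)$.

Let $\Phi$ and $\Psi$ be diffeomorphisms carrying the density of $t$ and the density $\omega$ to the uniform density. Approximate the measure-preserving map $\Psi\circ y\circ\Phi^{-1}$ by volume-preserving diffeomorphisms $V_k$. Then $\Psi^{-1}(V_k(\Phi(t)))$ has density exactly $\omega$ and converges to $y(t)$ in probability. The boundaries of the boxes are null. For large $k$, this vector thus lies in the correct box with probability at least $1-\beta$.

Take this vector as $\hat t$. In the correct box, $|\hat t_j-t_j|\le1/M$ for all $j$. Mapping each coordinate diffeomorphically onto $\mathbb R$ gives $h$. ∎

**Lemma 3.** *Suppose the components split into $g\ge1$ independent groups. For every integer $M\ge1$ there is a minimizing sequence of smooth invertible encoders with*

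$$T(h^N)\le(n-g)\log M,\qquad\limsup_N\big(1-\mathrm{MCC}(h^N)\big)\le6/M^2.$$

*Proof.* In each group choose one index $j$, and let $c_j$ list $\lfloor2^NMt_i\rfloor$ for all $i$ in that group. For the other indices put $c_j=\lfloor Mt_j\rfloor$. The chosen codes are independent and determine the others, so $T(c)=(n-g)\log M$.

Give the chosen indices the heads $\log[\mathbb P(c_j\mid u)/\mathbb P(c_j)]$, and give the others zero heads. The groups are independent both marginally and given $u$, so the sum of the heads is the optimal regression function for the quantized data. Its loss is twice the expected binary entropy of the class posterior. By martingale convergence, this tends to $\mathcal L(r^*)$ as $N\to\infty$.

To make the heads bounded, set them all to zero on a set of $u$ of arbitrarily small probability. Now apply Lemma 2. ∎

## B Proof of Theorem 1

Part 1 follows from Lemma 3 with $g=M=1$, after approximating the bounded heads by continuous ones.

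Now let $r$ be a minimizer. By (5) and continuity, $r(\cdot,u)=r^*(\cdot,u)$ everywhere, for almost all $u$. Choose $u_0$ and $U$ among these values. Then

$$F(s)=\sum_jZ_j(h_j(s)),\qquad Z_j(y_j)=\big(\psi_j(y_j,u)-\psi_j(y_j,u_0)\big)_{u\in U}\bmod 1.\tag{6}$$

By (P1), $h$ is injective on each good cube. By invariance of domain, it maps that cube homeomorphically onto an open set. Let $S$ be its inverse on an open box around a point $y^0$ of the image. By (P3),

$$S(y)=S(y^0)+\sum_j\Delta_j(y_j),$$

where the summands have disjoint supports.

Since $S$ is injective, $\Delta_j(y_j)\neq0$ whenever $y_j\neq y_j^0$. If this holds for all $j$, the $n$ supports are therefore distinct singletons. The $j$th support is the complement of the others, so it does not depend on $y_j$. Hence $h$ is locally componentwise, up to a permutation.

The permutation is locally constant, hence constant. Each $h_j$ is thus a continuous, locally injective function of one component, and so it is strictly monotone. This proves part 3.

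At a minimizer, (3) now shows that $\log p(s)$ is additive, so the components are independent. Conversely, for independent components, $h=f^{-1}$ and $\psi_i=q_i-\log p(s_i)$ attain $\mathcal L(r^*)$. This proves part 2. ∎

## C Proof of Theorem 2

Part 1 is Lemma 3 with $g=M=1$. Part 3 is Lemma 3 with $g=n-\rho$ and $M=\lfloor e^{B/\rho}\rfloor\ge e^{B/\rho}/2$. We prove part 2 in three steps.

### C.1 Passing to a limit

Take a minimizing sequence with $T(h^N)\le B$, and a subsequence along which $1-\mathrm{MCC}(h^N)$ converges to some $d$. Choose asymptotically optimal heads and estimates $\hat t^N$. Order the features so that $\hat t_j^N$ is a function of $h_j^N$.

By (5), along a further subsequence, $r^N(s,u)\to r^*(s,u)$ in probability under $p(s)$, for almost every fixed $u$. Choose $u_0$ and $U$ among these values. Define $Z_j^N$ as in (6), and put

$$z_j^N=\psi_j^N(h_j^N,u_0)\bmod1,\qquad R(s)=r^*(s,u_0).$$

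The variable $W_j^N=(Z_j^N,z_j^N,\hat t_j^N)$ is a function of the $j$th feature, with values in a compact metrizable space. Along another subsequence, $(s,W^N)$ converges in law to a pair $(s,W)$. Almost surely,

$$\sum_jZ_j=F(s),\qquad\sum_jz_j=R(s)\bmod1.\tag{7}$$

Each $\hat t_j$ is uniform, and $d=\frac6n\mathbb E|t-\hat t|^2$. Data processing and joint lower semicontinuity of relative entropy give $T(W)\le B$.

Let $\pi$ be the product of the laws of the $W_j$. The law of $W$ is then absolutely continuous with respect to $\pi$. By the Donsker–Varadhan inequality, every bounded measurable $\Gamma\ge0$ with $\mathbb E_\pi\Gamma>0$ satisfies

$$\mathbb E\log\Gamma(W)\le B+\log\mathbb E_\pi\Gamma.\tag{8}$$

### C.2 Structure of the limit

**Lemma 4.** *There are a countable set $\Lambda\subset\mathbb T^U$ and a random partition $(I_1,\dots,I_n)$ of $\{1,\dots,n\}$, with empty parts allowed, such that almost surely:*

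1. *$Z_j\in\Lambda+F_{I_j}(s_{I_j})$ for every $j$.*
2. *No edge of $G(s)$ joins different parts.*

*Proof.* It suffices to work on the event $\{s\in Q\}$ for one good cube $Q$. By (P1) and (7), on this event $s=S(W)$, where $S(w)=(F|_Q)^{-1}(\sum_jZ_j)$ is a Borel function on its domain.

By absolute continuity, the law of $W$ restricted to this event is equivalent to $\pi|_E$ for some Borel set $E$. After removing a null set, (7) holds at every $w\in E$ with $s=S(w)$.

For a set $A$ and a point $w^0$, let $A(w^0)$ consist of those $w$ for which all $2^n$ points of $\prod_j\{w_j^0,w_j\}$ lie in $A$. Applying the Cauchy–Schwarz inequality once in each coordinate gives the standard box inequality

$$\int\pi(A(w^0))\,d\pi(w^0)\ge\pi(A)^{2^n}.$$

Take a countable union of sets $E(w^0)$ with the largest possible measure, and let $A$ be the rest of $E$. If $\pi(A)>0$, then some $A(w^0)\subset A\cap E(w^0)$ has positive measure, contradicting maximality. So the union covers almost all of $E$. Assign $W$ to the first set $E(w^0)$ in the union that contains it.

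Put $s^0=S(w^0)$. Apply (P3) to the box spanned by $w^0$ and $W$, and let $I_j$ be the support of $\Delta_j$. These sets are disjoint. They cover all indices almost surely, because $s_i\ne s_i^0$ almost surely.

Let $s^{(j)}$ agree with $s$ on $I_j$ and with $s^0$ elsewhere. This is the value of $S$ at the point obtained from $w^0$ by substituting $W_j$ for $w_j^0$. Subtracting the equations (7) at the two points gives

$$Z_j-Z_j^0=F_{I_j}(s_{I_j})-F_{I_j}(s^0_{I_j}),\qquad z_j-z_j^0=R(s^{(j)})-R(s^0)\bmod 1.$$

There are only countably many choices of $w^0$ and of the partition, so the first equation proves part 1.

Summing the second equation over $j$ gives

$$D(s):=R(s)-R(s^0)-\sum_j\big[R(s^{(j)})-R(s^0)\big]\in\mathbb Z .$$

For each choice of $w^0$ and of the partition, $D$ is a fixed smooth function. The gradient of a smooth function vanishes almost everywhere on each of its level sets. Applying this twice shows that the Hessian of $D$ vanishes almost everywhere on $\{D\in\mathbb Z\}$. For $i,i'$ in different parts,

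$$\partial_i\partial_{i'}D=\partial_i\partial_{i'}R=-\partial_i\partial_{i'}\log p.$$

Since $s$ has a density, part 2 follows. ∎

The components in $I_j$ can be decoded from $Z_j$. Enumerate $\Lambda$, and let $\sigma_{Q,I}(Z)$ be the point $b\in Q_I$ with $Z=k+F_I(b)$, using the first $k\in\Lambda$ for which such a point exists. Give it an arbitrary fixed value if there is none. On $\{s\in Q,\ I_j=I\}$, a decoding error means that $F_I(s_I)-F_I(b)\in\Lambda-\Lambda$ with $b\neq s_I$. By (P2), this has probability zero.

### C.3 The error floor

Fix $0<\epsilon<1/2$ and a finite family $\mathcal Q$ of our disjoint good cubes. For $Q\in\mathcal Q$ and a partition $\mathbf I$, let $m(\mathbf I)$ be the number of empty parts.

Let $A_{Q,\mathbf I}$ be the set of $w$ satisfying the following condition. For every $i$ with $I_i=\emptyset$, the coordinate $\hat t_i$ is within $\epsilon$ of the value of $t_i$ decoded by $\sigma_{Q,I_j}(Z_j)$, where $j$ is the index with $i\in I_j$.

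Under $\pi$, the $\hat t_i$ belonging to empty parts are independent and uniform. They are also independent of the $Z_j$ belonging to nonempty parts. Hence $\pi(A_{Q,\mathbf I})\le(2\epsilon)^{m(\mathbf I)}$.

Apply (8) to

$$\Gamma=1+\sum_{Q,\mathbf I}(2\epsilon)^{-m(\mathbf I)}\,\mathbf 1_{A_{Q,\mathbf I}}.$$

By Lemma 4, the actual partition has at least $n-g(s)$ empty parts. If $s\in Q$ and $|t-\hat t|\le\epsilon$, then $W$ lies in the corresponding set $A_{Q,\mathbf I}$. Therefore

$$\Big(\rho-n\,\mathbb P\big(s\notin\textstyle\bigcup\mathcal Q\big)-n\,\mathbb P(|t-\hat t|>\epsilon)\Big)\log\frac1{2\epsilon}\le B+C,\qquad C=\log(1+|\mathcal Q|n^n).$$

Put $\alpha=(\rho-\rho')/2$. Choose $\mathcal Q$ so that $n\,\mathbb P(s\notin\bigcup\mathcal Q)\le\alpha$, and choose $\epsilon$ by $\log(1/2\epsilon)=(B+C+1)/\rho'$. The inequality forces $n\,\mathbb P(|t-\hat t|>\epsilon)\ge\alpha$. Consequently,

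$$d\ge6\alpha\epsilon^2/n^2=c\,e^{-2B/\rho'}.$$

It remains to check that the good cubes, and hence $c$, can be chosen independently of the sequence. Regard $(q_i(\cdot,u))_i$ as a random element of the separable space $C^2_{\rm loc}(\mathbb R)^n$. At each point $s$, (A2) provides a tuple of values in the support of its law. The smallness conditions in Lemma 1 then hold, on one cube, for all tuples in a neighbourhood of this one. That neighbourhood has positive probability, so it contains a tuple from any given set of probability one.

Fix a countable cover by such cubes in advance, and include in $U$ one such tuple for each cube. The differences within a tuple are integer combinations of coordinates of $F$, so these cubes are good for every sequence. ∎

## D Proof of Theorem 3

Use the limit of C.1. Since $G(s)$ is connected, Lemma 4 gives a random index $J$ with $I_J=\{1,\dots,n\}$. Thus $Z_J\in\Lambda+F(s)$, and $Z_j\in\Lambda$ for $j\ne J$.

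**Decoding.** By (A2), some $2n$ coordinates of $F$ are an invertible affine function of $(s_i,s_i^2)_i$, reduced modulo one. If $F(s)-F(b)\in\Lambda-\Lambda$, then $(s_i-b_i,\ s_i^2-b_i^2)_i$ lies in a fixed countable set. If also $s_i\neq b_i$, these two numbers determine $s_i$. So almost surely there is no such $b\ne s$.

The decoder of C.2 can therefore be defined on all of $\mathbb R^n$ at once. This gives a Borel function $\sigma$ with $s=\sigma(Z_J)$ almost surely.

Approximate $\sigma$ by continuous functions, in probability under the laws of all the $Z_j$. Convergence in law then shows that

$$\inf_{\sigma_1,\dots,\sigma_n}\mathbb E\min\Big\{1,\ \min_j|s-\sigma_j(h_j^N)|\Big\}\to0$$

along our subsequence. Every subsequence has a further subsequence of this kind, which proves the first claim.

**The index $J$.** Since $s$ has a density, $Z_J\notin\Lambda$ almost surely. Put $p_j=\mathbb P(J=j)=\mathbb P(Z_j\notin\Lambda)$. Consider the event that $Z_j$ alone lies outside $\Lambda$. It has probability $p_j$, while its $\pi$-probability is

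$$p_j\prod_{i\neq j}(1-p_i)\le p_je^{-(1-p_j)}.$$

These events are disjoint, so data processing gives

$$B\ge\sum_jp_j(1-p_j)\ge1-\max_jp_j .$$

**Correlations.** Put $\tau_i=\sqrt{12}\,(t_i-\frac12)$, and define $\hat\tau_i$ likewise. Both have unit variance and absolute value at most $\sqrt3$. Separating the most likely value of $J$ gives

$$\mathbb E\,\tau_J\hat\tau_J\le1+3B.$$

Let $\tau^{(j)}$ be the value of $\tau$ computed from $\sigma(Z_j)$. For $\lambda>0$, define

$$\Gamma=\sum_j\mathbf 1\{Z_j\notin\Lambda\}\prod_{i\neq j}\exp\Big(\lambda\hat\tau_i\tau_i^{(j)}-\tfrac12\lambda^2\big(\tau_i^{(j)}\big)^2\Big).$$

A standardized uniform variable satisfies $\mathbb Ee^{a\hat\tau_i}\le e^{a^2/2}$. Hence $\mathbb E_\pi\Gamma\le\sum_jp_j=1$, and (8) gives

$$\mathbb E\sum_{i\neq J}\tau_i\hat\tau_i\le\inf_{\lambda>0}\Big(\frac B\lambda+\frac{n\lambda}2\Big)=\sqrt{2nB}.$$

Add the two bounds and divide by $n$. ∎

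**The variant in Section 5.3.** Choose $u_0$ and $U$ among the factorizing classes, and use

$$z_j=\psi_j(h_j,u_\dagger)-\psi_j(h_j,u_0)\bmod 1,\qquad R=\log p(s\mid u_\dagger)-\log p(s\mid u_0).$$

The offset cancels in all these differences, so (7) holds. The mixed derivatives of $R$ are those of $\log p(s\mid u_\dagger)$. The rest of the proofs is unchanged.

## E Proof of Theorem 4

Componentwise changes of variables preserve $r^*$, $T$ and $\kappa$. We may therefore take $s=t\in(0,1)^n$. Write $\phi=\log p(s)$.

### E.1 Upper bound

Fix $\alpha>0$. At almost every point where $G(s)$ has no edges, all derivatives of $\phi$ involving two distinct indices vanish. This follows by iterating the level-set fact used in Lemma 4. Choose a compact set $K_0$ of such points with probability at least $1-\kappa-\alpha$.

Take a grid of side $1/\lceil\varepsilon^{-\alpha}\rceil$. On a grid cube meeting $K_0$, expand $\phi$ to degree $\lceil1/\alpha\rceil$ at a point of $K_0$. The Taylor polynomial is additive, and for small $\varepsilon$ it is within $\varepsilon$ of $\phi$ on that cube.

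Choose a compact cube $K_1\supset K_0$ and a set $U_1$ with

$$\mathbb P(s\notin K_1)+\mathbb P(u\notin U_1)\le\varepsilon^2/10,$$

such that the $q_i(\cdot,u)$, $u\in U_1$, are uniformly bounded in $C^1$ on $K_1$.

Define a label $a$ to be the grid cube of $s$ if $s\in K_0$, the symbol $*$ if $s\in K_1\setminus K_0$, and "outside" otherwise. Let $b=\lfloor\phi(s)/\varepsilon\rfloor$ when $a=*$, and let $b$ be blank otherwise. Use the codes

$$c_1=(a,b,\lfloor Ms_1\rfloor),\qquad c_j=(a,\lfloor Ms_j\rfloor)\quad(j\ge2).$$

For large $M$ there are bounded heads with $|r-r^*|\le\frac32\varepsilon$ on $K_1\times U_1$ and $r=0$ elsewhere. Each head supplies its own $q_j$, and $\phi$ is supplied by the additive polynomial or by $\varepsilon b$. By (5), the excess loss is at most $(\frac9{16}+\frac{\log2}5)\varepsilon^2<\varepsilon^2$.

Appending a discrete variable to one code raises $T$ by at most its entropy. Hence

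$$T(c)\le T(s)+nH(a)+H(b).$$

We have $H(a)\le n\alpha\log(1/\varepsilon)+O(1)$. Since $\mathbb E\phi=T(s)<\infty$ and $\mathbb E\phi^-\le1$, the integer $\lfloor\phi\rfloor$ is integrable and has finite entropy. Given $\lfloor\phi\rfloor$ and $a=*$, the variable $b$ has at most $1/\varepsilon+2$ values. So $H(b)\le(\kappa+\alpha)\log(1/\varepsilon)+O(1)$.

Lemma 2 now gives $\limsup B(\varepsilon)/\log(1/\varepsilon)\le\kappa+(n^2+1)\alpha$, with smooth invertible encoders. Let $\alpha\to0$.

### E.2 An incidence estimate

We use the following theorem of Hörmander (1973). Let $\varphi$ be smooth and real, with $\partial_1\partial_2\varphi\ne0$ on the support of $\zeta\in C_c^\infty(\mathbb R^2)$. Then the operator with kernel $\zeta e^{i\lambda\varphi}$ has $L^2$ norm at most $C|\lambda|^{-1/2}$. The constant is uniform over compact smooth families of such phases.

Let $Q\subset(0,1)^n$ be a closed cube on which $\partial_1\partial_2\phi\neq0$. For $(a,z)\in[0,1)\times\mathbb T$ and $(b,z')\in[0,1)^{n-1}\times\mathbb T$, put

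$$\Theta=z+z'-\phi(a,b).$$

For $n=2$ and $\phi=ab$, the equation $\Theta=0$ describes an incidence between a point and a line.

**Lemma 5.** *Fix $A>0$ and an integer $L\ge1$, and let $\eta=M^{-L}$ for a large integer $M$. Let $\mu_1,\mu_2$ be probability measures on these two spaces, and let $\nu$ be a measure on their product. Assume*

1. *The marginals of $\nu$ are at most $\mu_1$ and $\mu_2$, and $\nu\le K\mu_1\otimes\mu_2$.*
2. *The measure $\nu$ is concentrated on $\{(a,b)\in Q,\ \|\Theta\|\le\eta\}$.*
3. *Every cube $Q'$ of side $\delta\ge\eta$ satisfies $\nu\{(a,b)\in Q'\}\le A\delta^n$.*

*Then the mass of $\nu$ is at most*

$$2L\eta+C\log^{2L}(1/\eta)\,\big(K\eta^{1-1/L}\big)^{1/4},$$

*where $C$ depends only on $A,L,Q,\phi$.*

*Proof.* For $0\le l\le L$ put $\delta_l=M^{-l}$, and divide both spaces into cells of side $\delta_l$. The cells have volumes $\delta_l^2$ and $\delta_l^n$, respectively. The *density* of a cell is its $\mu_j$-mass divided by its volume, and is at most $\eta^{-n}$. Choose $C_0\ge1$ so that, for $l\ge1$, $\Theta$ varies by at most $C_0\delta_l$ on any product of two cells whose $(a,b)$-projection meets $Q$.

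*Reduction to one class.* Discard the points that lie in a cell of density below $\eta$ at some level $l\ge1$. This removes $\nu$-mass at most $2L\eta$. Keep only points whose $a$ or $b$ lies in the corresponding projection of $Q$. Classify them by the dyadic ranges of their $L$ cell densities. There are $O(\log^{2L}(1/\eta))$ pairs of classes.

Fix a pair $Y_1,Y_2$, with densities in $[d_{j,l},2d_{j,l})$ and mass $m=\nu(Y_1\times Y_2)>0$. It suffices to prove $m^4\le CK\eta M$. Put $\mu_j'=\mu_j|_{Y_j}$, and define $J_0=1$ and

$$J_l=\delta_l^{-1}\,(\mu_1'\otimes\mu_2')\{\|\Theta\|\le2C_0\delta_l\},\qquad l\ge1.$$

*A lower bound on $J_l$.* Call a cell *light* if its $\mu_j'$-mass is less than $m/4$ times its $\mu_j$-mass. In each space, the light cells have total $\mu_j'$-mass at most $m/4$. By assumption 1, products of two non-light cells carry at least $m/2$ of $\nu|_{Y_1\times Y_2}$.

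By assumption 3, at least $m/(2A\delta_l^n)$ such products carry positive mass. On each of them, $\|\Theta\|\le2C_0\delta_l$ throughout. Each has $\mu_1'\otimes\mu_2'$-mass at least $(m/4)^2d_{1,l}d_{2,l}\delta_l^{n+2}$. Hence

$$\delta_l\,d_{1,l}\,d_{2,l}\le Cm^{-3}J_l.\tag{9}$$

*Comparison of two scales.* Spread $\mu_j'$ uniformly within each cell of level $l$. This gives a density $f_j$ with $\|f_j\|_2^2\le2d_{j,l}$. For $0<\tau\le\frac12$, let $\chi_\tau=(2\tau)^{-1}\mathbf 1\{\|\cdot\|\le\tau\}$ and

$$V(\tau)=\int f_1f_2\,\chi_\tau(\Theta).$$

For $M\ge6C_0$, the choice of $C_0$ gives

$$J_l\le6C_0\,V(3C_0\delta_l),\qquad V(\delta_{l-1}/2)\le J_{l-1}.$$

The Fourier coefficients of $\chi_\tau$ are $\sin(2\pi k\tau)/(2\pi k\tau)$. For our two values of $\tau$, they agree at $k=0$ and otherwise differ by at most $C(|k|\delta_{l-1})^{1/2}$.

Let $f_{j,k}$ be the integral of $f_j$ against $e^{2\pi ikz}$ in its torus variable. Apply Hörmander's theorem in the first two coordinates of $(a,b)$, and Cauchy–Schwarz in the others. For $k\ne0$ this gives

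$$\Big|\int f_1f_2\,e^{2\pi ik\Theta}\Big|=\Big|\iint f_{1,k}(a)f_{2,k}(b)\,e^{-2\pi ik\phi(a,b)}\,da\,db\Big|\le C|k|^{-1/2}\|f_{1,k}\|_2\|f_{2,k}\|_2 .$$

Sum over $k$, using Cauchy–Schwarz and Parseval's identity. The two values of $V$ differ by at most $C\delta_{l-1}^{1/2}\|f_1\|_2\|f_2\|_2$. Together with (9), this yields

$$J_l\le CJ_{l-1}+C\,(M\delta_ld_{1,l}d_{2,l})^{1/2}\le CJ_{l-1}+C\,(Mm^{-3}J_l)^{1/2}.$$

*Conclusion.* Absorbing $J_l/2$ into the left side gives $J_l\le CJ_{l-1}+CMm^{-3}$. As $L$ is fixed, $J_L\le CMm^{-3}$. Assumptions 1 and 2 give $m\le K\eta J_L$. Hence $m^4\le CK\eta M$. ∎

### E.3 Lower bound

Fix $0<\alpha<1/3$ and an integer $L\ge1/\alpha$. Put

$$\eta=\big\lfloor\varepsilon^{-(1-\alpha)/L}\big\rfloor^{-L}\sim\varepsilon^{1-\alpha}.$$

Let $h$ satisfy both accuracy conditions. We may assume $T(h)<\infty$. Write $y=h(s)$, and order the features. Choose heads with excess loss at most $2\varepsilon^2$, and estimates $\hat s_j(y_j)$ with $\mathbb E|\hat s-s|^2\le C\varepsilon^2$. All estimates below are uniform in $h$.

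Let $Q$ be as in E.2, and let $Q_0$ be a closed cube in its interior. There is a set of $u$, of positive probability, on which the $q_j(\cdot,u)$ are uniformly bounded in $C^1$ on $Q$. By (5), this set contains a value $u$ with

$$\int_{Q_0}\min\{1,(r-r^*)^2\}\,ds\le C\varepsilon^2.$$

For this $u$, put $z_j=q_j(\hat s_j,u)-\psi_j(y_j,u)\bmod1$, which is a function of $y_j$. Then

$$\sum_jz_j-\phi(\hat s)=r^*(\hat s,u)-r(s,u)\bmod1 .$$

By Markov's inequality, on $\{s\in Q_0\}$ we have

$$|\hat s-s|\le\eta,\qquad\Big\|\sum_jz_j-\phi(\hat s)\Big\|\le\eta,\tag{10}$$

except on an event of probability $O(\varepsilon^2/\eta^2)=o(1)$.

Let $\ell$ be the density of $y$ with respect to the product of its marginals, and let $\ell'$ be the corresponding density of $(y_2,\dots,y_n)$. Then $\ell/\ell'$ is the density of $y$ with respect to the product of the laws of $y_1$ and $(y_2,\dots,y_n)$.

Apply Lemma 5 with $K=\eta^{-1+2\alpha}$. Take $\mu_1$ and $\mu_2$ to be the laws of

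$$(\hat s_1,z_1)\qquad\text{and}\qquad(\hat s_2,\dots,\hat s_n,\ z_2+\dots+z_n).$$

Take $\nu$ to be their joint law, restricted to the event on which $s\in Q_0$, (10) holds, and $\ell/\ell'\le K$. For small $\varepsilon$, assumptions 1 and 2 hold by construction. Assumption 3 holds with $A=3^n\max_Qp$, because $|\hat s-s|\le\eta$. Since $K\eta^{1-1/L}\le\eta^\alpha$, the mass of $\nu$ tends to zero.

We also have $\mathbb P(\ell'<\eta^\alpha)\le\eta^\alpha$. It follows that

$$\mathbb P\big(s\in Q_0,\ \ell\le\eta^{-1+3\alpha}\big)\to0 .$$

The same argument applies to any pair of indices in place of $1,2$. Finitely many such cubes $Q_0$ cover a set of probability at least $\kappa-\alpha$. Since $\mathbb E(\log\ell)^-\le1$,

$$T(h)=\mathbb E\log\ell\ge(\kappa-\alpha-o(1))(1-3\alpha)\log(1/\eta)-1 .$$

Divide by $\log(1/\varepsilon)$, let $\varepsilon\to0$, and then let $\alpha\to0$. ∎

## F Proof of Proposition 1

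The marginal law of $s$ is a finite Gaussian mixture, which gives (A1). Varying one $\mu_i$ or one $\xi_i$ at a time gives (A2).

At $\theta=0$, the optimal regression function is the quadratic polynomial

$$r_0^*=-\tfrac12s^\top Hs+\mu^\top s-\tfrac12|\mu|^2+\text{const},\qquad H=I-(I+\Sigma)^{-1}.$$

It is additive in the coordinates $Os$, and $H$ has distinct eigenvalues.

As $\theta\to0$, the real and shuffled laws converge in total variation, with bounded fourth moments. So the loss of $r_0^*$ and the optimal loss have the same limit. Thus $\mathcal E(O)\to0$, and hence $\mathcal E(O_\theta)\to0$. Choose heads whose regression functions $r_\theta$ have excess loss tending to zero.

Suppose $O_\theta\to O'$ along a subsequence. The densities converge locally uniformly. By (5), along a further subsequence and for some fixed $u$, the additive functions $y\mapsto r_\theta(O_\theta^\top y,u)$ converge locally in measure to $r_0^*(O'^\top y,u)$.

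The mixed second differences of additive functions vanish, so the same holds for the limit. Therefore $O'HO'^\top$ is diagonal. Since the eigenvalues of $H$ are distinct, $O'$ equals $O$ up to the order and signs of its rows. ∎
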